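# A Counting Proof of the Communication Lower Bounds for Sketching with Random Dense Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching compresses a matrix by multiplying it with a random matrix, which the processors of a parallel machine can regenerate instead of communicating. Al Daas et al. (SPAA 2026) proved communication lower bounds for this product and for the pair of products in Nyström approximation. Their proofs verify the Karush–Kuhn–Tucker conditions of two optimization problems in seven cases. We derive both bounds, with the same constants and lower-order terms, from one edge count in a bipartite graph. The argument is self-contained and solves no optimization problem. It also shows that the Nyström bound holds when only the overall computation is load balanced, a case that those authors left for future work.

## 1 Introduction

Many randomized algorithms in linear algebra start by replacing a matrix $\mathbf A\in\mathbb R^{n_1\times n_2}$ with a *sketch* $\mathbf B=\mathbf A\mathbf\Omega$, where $\mathbf\Omega\in\mathbb R^{n_2\times r}$ is random and $r<n_2$. Nyström approximation follows this with a second product, $\mathbf C=\mathbf\Omega^T\mathbf B$. Processors that share a seed can each generate any part of $\mathbf\Omega$, so only the non-random matrices have to move. Al Daas et al. [1, Theorems 2 and 3] bounded this movement from below for both computations and gave a matching algorithm for the first.

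Our aim is a simpler proof of those two theorems. Once its random operand is ignored, a scalar multiplication involves just two entries: one that it reads and one to which it contributes. It is therefore an edge of a graph. In both computations this graph is bipartite, and each entry is read by at most $r$ multiplications. These two properties suffice to bound the number of entries a processor must touch. We never need to know how those entries are split among the matrices, which is the question that the optimization problems of [1] answer.

Our contributions are to

1. prove one lower bound for every computation whose graph has these two properties (see §3);
2. obtain the bound for $\mathbf B=\mathbf A\mathbf\Omega$ by substitution (see §4);
3. obtain the Nyström bound in the same way, under a weaker load-balancing hypothesis (see §5).

## 2 Related Work

The study of communication lower bounds for matrix multiplication goes back to Hong and Kung [7]. Irony, Toledo, and Tiskin [8] introduced the use of projections of the iteration space. Al Daas et al. [2] combined projections with constrained optimization to obtain tight memory-independent constants.

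The closest work is [1], which adapts the method of [2] and contains the only earlier proofs of the two bounds that we know. It derives a product inequality from a discrete Hölder–Brascamp–Lieb inequality [6] and adds an access constraint for each matrix. It then appeals to the sufficiency of the KKT conditions under quasiconvex constraints, and checks three primal–dual solutions for sketching and four for Nyström approximation. We use none of these results. The bounds and the machine model are due to [1], and the first sentence of our proof of Lemma 1 plays the role of their product inequality.

Both of our counting tools are old. Charging $\lambda-1$ words to an entry shared by $\lambda$ processors is the connectivity metric that Çatalyürek and Aykanat [4] used for sparse matrix–vector products. Our graph for sketching amounts to their fine-grain model [5] of the linear map $\mathbf A\mapsto\mathbf A\mathbf\Omega$. Ballard et al. [3] developed such models for sparse matrix–matrix products. Counting edges along a vertex ordering is standard for degenerate graphs [9], and we regard its bipartite form as folklore. What we add is the observation that these two counts give both theorems exactly.

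## 3 Model and Preliminaries

Throughout, $r$ is a positive integer and

$$
g(m)=\begin{cases} m/r+r & \text{if } m\ge r^2,\\[2pt] 2\sqrt m & \text{if } m<r^2.\end{cases}
$$

### 3.1 Parallel Computation Model

We work in the model of [1]. There are $P$ fully connected processors with private memories, each able to send one message and receive one message at a time. The bandwidth cost is the number of words along the critical path. In particular, it is at least the number of words sent by any one processor. Random entries are available everywhere for free, and from now on *entry* means non-random entry.

We list the entries of a computation so that each is either an input or a nonempty sum $y=\sum_x\omega_{xy}\,x$ over distinct earlier entries $x$, with random coefficients $\omega_{xy}$. Each input starts on exactly one processor. Algorithms are classical: each product $\omega_{xy}x$ is formed by a processor holding $x$, and the products belonging to $y$ are added in any order. Each transmitted word is a copy or a partial sum of one entry.

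The *data graph* has the entries as vertices and an edge $xy$ for each product $\omega_{xy}x$. It is a simple graph. An algorithm partitions its edges among the processors, and is *load balanced* if the parts have equal size. A processor *touches* the endpoints of its edges.

### 3.2 Fundamental Existing Results

We prove the two facts that we need. The first converts work into touched entries.

**Lemma 1.** *Let $H$ be a simple bipartite graph with $v$ vertices and $m$ edges, ordered so that each vertex has at most $r$ later neighbors. Then $v\ge g(m)$.*

*Proof.* Any $u$ vertices, with $a$ of them on one side, span at most $a(u-a)\le u^2/4$ edges. Hence $v\ge2\sqrt m$.

If $m\ge r^2$, this gives $v\ge 2r$. The last $2r$ vertices span at most $r^2$ edges, and every other edge has its earlier endpoint among the first $v-2r$ vertices. Thus $m\le r^2+r(v-2r)$, that is, $v\ge m/r+r$. ∎

The second converts touched entries into communication.

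**Lemma 2.** *If $\lambda(x)$ processors touch an entry $x$, then at least $\lambda(x)-1$ of the words sent are copies or partial sums of $x$.*

*Proof.* Link two processors whenever such a word passes between them. If $x$ is an input, every processor that reads $x$ is connected to its initial holder. Otherwise some processor obtains the finished value of $x$, and each processor that does so, including every reader, is connected to every contributor to $x$. In both cases the $\lambda(x)$ processors lie in one connected component, which requires at least $\lambda(x)-1$ links. ∎

### 3.3 Fundamental New Result

**Theorem 1.** *Suppose that the data graph is bipartite, has $N$ vertices and $Pm$ edges, and gives each vertex at most $r$ later neighbors. Then every load-balanced algorithm on $P$ processors sends at least $P\,g(m)-N$ words in total. In particular, some processor sends at least*

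$$g(m)-N/P$$

*words.*

*Proof.* Let processor $p$ touch $v_p$ entries. These entries and its $m$ edges form a subgraph of the data graph, so $v_p\ge g(m)$ by Lemma 1. By Lemma 2, the number of words sent is at least

$$\sum_x\bigl(\lambda(x)-1\bigr)=\sum_p v_p-N\ \ge\ P\,g(m)-N. \qquad ∎$$

In [1], a processor is instead charged for the entries that it touches but does not own, which counts its sends and receives together. That accounting gives the same value directly from Lemma 1, because some processor owns at most $N/P$ entries. Lemma 2 has the advantage of bounding sends alone, so the result holds even when sending and receiving overlap.

## 4 Lower Bound for Matrix Multiplication with a Random Matrix

### 4.1 Communication Lower Bound

The following is Theorem 2 of [1].

**Theorem 2.** *Let $\mathbf A$ be $n_1\times n_2$, and let $\mathbf\Omega$ be a random $n_2\times r$ matrix with $r<n_2$. Suppose that a load-balanced algorithm on $P$ processors computes one copy of $\mathbf B=\mathbf A\mathbf\Omega$ from one copy of $\mathbf A$. Then some processor sends at least $W$ words, where*

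$$
W=\begin{cases}
0 & \text{if } P\le n_1,\\[4pt]
r-\dfrac{n_1r}{P} & \text{if } n_1<P\le \dfrac{n_1n_2}{r},\\[10pt]
2\left(\dfrac{n_1n_2r}{P}\right)^{1/2}-\dfrac{n_1n_2+n_1r}{P} & \text{if } \dfrac{n_1n_2}{r}<P.
\end{cases}
$$

*Proof.* List the entries of $\mathbf A$ before those of $\mathbf B$. The product $\mathbf A(i,j)\mathbf\Omega(j,k)$ joins $\mathbf A(i,j)$ to $\mathbf B(i,k)$. So the data graph is bipartite, each entry of $\mathbf A$ has $r$ later neighbors, and the entries of $\mathbf B$ have none. Theorem 1 applies with

$$N=n_1n_2+n_1r,\qquad m=n_1n_2r/P.$$

The condition $m\ge r^2$ reads $P\le n_1n_2/r$. When it holds, the bound is $m/r+r-N/P=r-n_1r/P$. When it fails, the bound is $2\sqrt m-N/P$. For $P\le n_1$ there is nothing to prove. ∎

### 4.2 Tightness

The graph also explains the optimal processor grids of [1, §4.3]. It consists of $n_1$ disjoint copies of $K_{n_2,r}$, one for each row. If $P$ divides $n_1$, assigning whole copies to processors avoids all communication. For $P>n_1$, put

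$$t=\min(r,\sqrt m),\qquad s=m/t. \tag{1}$$

Then $K_{s,t}$ has $m$ edges and $s+t=g(m)$ vertices, so it attains equality in Lemma 1. When $s$ and $t$ are integers dividing $n_2$ and $r$, cutting each copy into such blocks gives the grid $n_1\times(n_2/s)\times(r/t)$. On this grid, Algorithm 1 of [1] has bandwidth cost

$$(1-t/r)\,s+(1-s/n_2)\,t=g(m)-N/P.$$

## 5 Nyström Approximation

We now append the product $\mathbf C=\mathbf\Omega^T\mathbf B$. As in [1], algorithms do not exploit any symmetry of $\mathbf A$ or $\mathbf C$.

### 5.1 Communication Lower Bound

**Theorem 3.** *Let $\mathbf A$ be $n\times n$, and let $\mathbf\Omega$ be a random $n\times r$ matrix with $r<n$. Suppose that an algorithm on $P$ processors computes one copy each of $\mathbf B=\mathbf A\mathbf\Omega$ and $\mathbf C=\mathbf\Omega^T\mathbf B$ from one copy of $\mathbf A$, dividing the $n^2r+nr^2$ scalar multiplications equally among the processors. Then some processor sends at least $W-(n^2+nr+r^2)/P$ words, where*

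$$
W=\begin{cases}
\dfrac{n^2+nr+r^2}{P} & \text{if } P\le r,\\[10pt]
\dfrac{n^2+nr}{P}+r & \text{if } r<P\le \dfrac{n(n+r)}{r},\\[10pt]
2\left(\dfrac{nr(n+r)}{P}\right)^{1/2} & \text{if } \dfrac{n(n+r)}{r}<P.
\end{cases}
$$

*Proof.* List the entries of $\mathbf A$, then $\mathbf B$, then $\mathbf C$. The later neighbors of $\mathbf A(i,j)$ are the $r$ entries in row $i$ of $\mathbf B$. Those of $\mathbf B(i,k)$ are the $r$ entries in column $k$ of $\mathbf C$, and the entries of $\mathbf C$ have none. Every edge has exactly one endpoint in $\mathbf B$, so the graph is bipartite. Theorem 1 applies with

$$N=n^2+nr+r^2,\qquad m=nr(n+r)/P.$$

The condition $m\ge r^2$ reads $P\le n(n+r)/r$, and the two branches of $g(m)$ are the last two values of $W$. For $P\le r$ the claimed bound is zero. ∎

This implies Theorem 3 of [1], which splits the middle range at $P=n$ but has the same value of $W$ on both parts. That theorem assumes that each of the two products is balanced separately. Its proof uses this assumption to show, for example, that a processor reads at least $n^2/P$ entries of $\mathbf A$. Under our hypothesis a processor may read none.

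### 5.2 Tightness of the Total Volume

When only the overall computation is balanced, the total in Theorem 1 can be attained.

**Proposition 4.** *Let $m$ and $N$ be as in the proof of Theorem 3. Suppose that $s$ and $t$ in (1) are integers dividing $n$ and $r$, respectively. Then some algorithm satisfying the hypotheses of Theorem 3 sends exactly $P\,g(m)-N$ words in total.*

*Proof.* The data graph is an edge-disjoint union of $n+r$ copies of $K_{n,r}$, one for each row of $\mathbf A$ and one for each column of $\mathbf C$. Cut these into $(n+r)nr/(st)=P$ blocks $K_{s,t}$ and give one to each processor. Each processor then touches $g(m)$ entries and works on only one of the two products.

Treat the entries in order. For each entry $x$, list the processors that contribute to it, followed by those that read it. An input starts on the first processor of its list, and an output ends on the last. Pass one word down the list, as a running sum among the contributors and as the finished value afterwards. This uses exactly $\lambda(x)-1$ words, so equality holds throughout the proof of Theorem 1. ∎

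The proposition concerns total volume only. It does not show that Theorem 3 is tight along the critical path.

## 6 Conclusion

Both lower bounds of [1] follow from one count: the last $2r$ entries that a processor touches support at most $r^2$ multiplications among themselves, and each earlier entry adds at most $r$. The thresholds $n_1n_2/r$ and $n(n+r)/r$ both mark the point at which a processor performs exactly $r^2$ multiplications. Because the count does not distinguish between the two Nyström products, only their combined work needs to be balanced. We have not determined the exact critical-path cost of the Nyström computation or the savings available from symmetry.
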